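\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\nA}{n_{\mcA}}
\newcommand{\ru}{r_u^{(\ell)}}
\newcommand{\rD}{r_D^{(\ell)}}
\newcommand{\Vmax}{V_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Bi-Criteria Approximation Guarantee\\for $k$-means++}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Wei's theorem on $k$-means++ and $D^\ell$ sampling with $\beta k$ centers. The theorem bounds the expected cost, relative to the best clustering with $k$ centers, by the smaller of two quantities: one is bounded for fixed $\beta>1$, and the other is logarithmic in $k$. Both are derived here from one argument, which is Dasgupta's analysis of the case $\beta=1$ with two small changes. The argument covers every metric, every exponent $\ell\geq1$ and every $\beta\geq1$. It retains the negative term of order $1/n$ and removes the golden ratio from the bound.
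\end{abstract}

\section{Introduction}
\label{sec:intro}

In $k$-means clustering and its relatives, one looks for $k$ centers that minimize the sum of $\ell$th powers of the distances from $n$ data points to their nearest centers. The $D^\ell$ sampling algorithm of \citet{Arthur2007}, called $k$-means++ when $\ell=2$, draws centers one at a time, favoring each point in proportion to its current cost. With $k$ draws its expected cost is within a factor $O(\log k)$ of optimal. \citet{Wei2016} proved that with $\beta k$ draws, for fixed $\beta>1$, the factor becomes a constant.

Wei's proof is a two-parameter induction supported by six auxiliary lemmas. Its inductive step solves a quadratic equation and linearizes the root, which leads to a nonlinear recursion for the coefficients. A closed form satisfying the recursion is suggested by numerical evidence and then verified. The logarithmic part of the theorem is imported from \citet{Arthur2007}.

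This paper proves the whole theorem, including the logarithmic part, with one telescoping sum. At any stage, let $V$ be the cost of the optimal clusters from which a center has been drawn and $U$ the cost of the others. The next draw is a \emph{miss} if it falls in the first group and a \emph{hit} if it falls in the second. The sampling rule gives
\begin{equation}\label{eqn:idea}
\Pr(\text{miss})\cdot U=\frac{UV}{U+V}=\Pr(\text{hit})\cdot V .
\end{equation}
The usual analysis charges every miss a fraction of $U$. By \eqref{eqn:idea}, we may instead charge every hit the same fraction of $V$. These charges are easy to add up, because there are at most $k-1$ hits however many centers are drawn.

Section~\ref{sec:prelim} fixes notation and recalls two standard estimates for a single cluster, which are proved in the appendices. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. The proofs use no outside result on clustering.

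\subsection{Related Work}
\label{sec:relWork}

The division into covered and uncovered clusters and the single-cluster estimates come from \citet{Arthur2007}. For $\beta=1$, \citet{Dasgupta2013} replaced their induction by an argument that tracks the number of misses times the average cost of an uncovered cluster. That argument, including its use of the Cauchy--Schwarz inequality, is the basis of the one below. The two changes are to add the number $\Delta=(\beta-1)k$ of extra centers to the denominator of the average, and to use \eqref{eqn:idea} in place of the estimate $UV/(U+V)\leq V$.

For $\beta>1$, \citet{Aggarwal2009} obtained a constant factor with constant probability, and \citet{Wei2016} obtained one in expectation. The separate accounting for the first cluster, which produces $k-2$ rather than $k-1$ in the bound, follows Wei. \citet{Makarychev2020} improved the dependence on $k/\Delta$ and the Euclidean constant. They first bound the cost of a cluster that stays uncovered through $\Delta$ misses, then run a version of Dasgupta's argument, and finally combine the two. We use their terminology of hits and misses and, as they do, bound the cost of a covered cluster by its cost when first covered.

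\citet{Kaplan2026} give a unified analysis for all $\Delta\geq0$ that is tight for metric $k$-median. Their charging scheme is the closest to ours. They observe that if $J$ clusters remain at the end, then only $J$ of the $J+\Delta$ misses need to be charged. They predict $J$ with an auxiliary equal-mass process and compare the algorithm with that process by induction. Our denominator applies the same kind of discount, but uses the current number of uncovered clusters, so no auxiliary process is needed. \citet{Reddy2026} determines the exact ratio for Euclidean $k$-means with $\Delta=0$. His Section~2.1 contains a cancellation related to \eqref{eqn:idea}, in which a harmonic sum that shrinks at hits pays for a waiting cost.

Finally, \citet{Bhaskara2019} analyze a thresholded variant of $k$-means++ for data with outliers. As I recall their argument, it obtains a factor $\beta/(\beta-1)$ by tracking the number of misses times the total cost. The optional shortcut in Section~\ref{sec:proofs:remarks} should be regarded as a form of that idea.

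\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Definition}

The notation follows \citet{Wei2016}. Let $x_1,\dots,x_n$ be points in a space with metric $D$, and fix $\ell\geq1$ and $k\geq2$. Data points with different indices are treated as distinct even if they coincide. Given centers $c_1,\dots,c_s$, the costs of a point $x$ and of a set $\mathcal S$ of data points are
\[
\phi(x)=\min_{j\leq s}D(x,c_j)^\ell,\qquad \phi(\mathcal S)=\sum_{x\in\mathcal S}\phi(x).
\]
The cost $\phi$ of the entire dataset is called the potential.

Fix an optimal solution with $k$ centers and denote its costs by $\phi^\ast$. It partitions the data into $k$ optimal clusters. The letter $\mcA$ always stands for one of these, and $\nA$ for its size. We assume $\phi^\ast>0$, so that the approximation ratio is defined. Then no optimal cluster is empty, since an idle center could be moved to a point of positive cost.

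\subsection{$D^\ell$ Sampling Algorithm}

The algorithm draws $c_1$ uniformly from the data. Writing $\phi_s$ for costs with respect to $c_1,\dots,c_s$, it then takes
\[
c_{s+1}=x_i\quad\text{with probability}\quad \phi_s(x_i)/\phi_s .
\]
If $\phi_s=0$, we let it repeat $c_1$, which has no effect on the potential. The cost of each point is non-increasing in $s$. The total number of centers drawn is an integer
\[
t=\beta k=k+\Delta,\qquad \Delta\geq0 .
\]

\subsection{Existing Lemmas Regarding $D^\ell$ Sampling}

Let $\ru=2$ if $\ell=2$ and $D$ is Euclidean, and $\ru=2^\ell$ otherwise. Put
\[
\rD=2^\ell\ru,\qquad \rho(\mcA)=\rD\phi^\ast(\mcA),\qquad
\sigma(\mcA)=\frac1{\nA}\sum_{x,y\in\mcA}D(x,y)^\ell .
\]
Thus $\sigma(\mcA)$ is the expected cost of $\mcA$ when its only center is a uniformly random point of $\mcA$. The next two lemmas are due to \citet{Arthur2007}, except for the second inequality in Lemma~\ref{lem:first}, a minor addition that supplies the $1/n$ term. Their proofs are in Appendices~\ref{app:first} and~\ref{app:single}.

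\begin{lemma}\label{lem:first}
Every optimal cluster satisfies $\sigma(\mcA)\leq\ru\phi^\ast(\mcA)$ and $2\sigma(\mcA)\leq(1-1/\nA)\rho(\mcA)$.
\end{lemma}

\begin{lemma}\label{lem:single}
Suppose that the current centers give $\phi(\mcA)>0$. Add a center $x\in\mcA$ chosen with probability $\phi(x)/\phi(\mcA)$. Then the new cost of $\mcA$ has expectation at most $\rho(\mcA)$.
\end{lemma}

\section{Main Results}
\label{sec:results}

The dependence on $k$ and $\beta$ is expressed by a segment of the harmonic series,
\begin{equation}\label{eqn:G}
G=\sum_{j=1}^{k-2}\frac1{\Delta+j},\qquad \Delta=(\beta-1)k,
\end{equation}
where $G=0$ if $k=2$.

\begin{theorem}\label{thm:main}
For $\beta\geq1$, the potential after $t=\beta k$ draws of $D^\ell$ sampling satisfies
\[
\frac{\E[\phi_t]}{\phi^\ast}\leq\Bigl(1-\frac1n\Bigr)\,\rD\,(1+G).
\]
\end{theorem}

Theorem~1 of \citet{Wei2016} is the bound $\E[\phi_t]/\phi^\ast\leq M-\Theta(1/n)$, with $M$ as defined below. It follows by estimating the terms of $G$ in two ways.

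\begin{corollary}[Wei's theorem]\label{cor:wei}
Let $\varphi=(1+\sqrt5)/2$ and $H_m=1+\frac12+\dots+\frac1m$. For $\beta\geq1$,
\[
\frac{\E[\phi_t]}{\phi^\ast}\leq M-\frac Mn,\qquad\text{where}\quad
M=\rD\left(1+\min\left\{\frac{\varphi(k-2)}{(\beta-1)k+\varphi},\,H_{k-1}\right\}\right).
\]
\end{corollary}
\begin{proof}
The $j$th term of \eqref{eqn:G} is at most $1/j$, so $G\leq H_{k-1}$. Each of the $k-2$ terms is also at most $1/(\Delta+1)\leq\varphi/(\Delta+\varphi)$, because $\varphi\geq1$. Hence $\rD(1+G)\leq M$.
\end{proof}

\subsection{Comparisons to Existing Results}

For $\beta>1$ we have $G\leq\int_\Delta^{\Delta+k}dx/x$, so Theorem~\ref{thm:main} gives the $k$-independent bound
\begin{equation}\label{eqn:log}
\frac{\E[\phi_t]}{\phi^\ast}\leq\rD\left(1+\ln\frac{\beta}{\beta-1}\right)\leq\rD\left(1+\frac1{\beta-1}\right).
\end{equation}
Corollary~1 of \citet{Wei2016} has $\varphi/(\beta-1)$ in place of the last fraction.

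The factor $1+\ln(1+k/\Delta)$ in \eqref{eqn:log} is also smaller than the factor $2+\frac1{2e}+\ln(2k/\Delta)$ that \citet{Makarychev2020} prove for $1\leq\Delta\leq2k$. Their other factor, $1+k/(e(\Delta-1))$, is better than ours when $k$ and $\beta$ are large, and their leading constant for Euclidean $k$-means is $5$ rather than $8$. The longer analyses of \citet{Kaplan2026} and \citet{Reddy2026} are sharper still in most of the cases they cover. The contribution here is the simplicity of the proof, and no record approximation ratio is claimed.

\section{Proofs}
\label{sec:proofs}

An optimal cluster is \emph{covered} once a center has been drawn from it. After $s$ draws, let $u_s$ be the number of uncovered clusters, $U_s$ their total cost, and $V_s=\phi_s-U_s$ the total cost of the covered clusters. Put $\Vmax=\max_{1\leq s\leq t}V_s$. A center other than $c_1$ is a \emph{hit} if it covers a new cluster and a \emph{miss} otherwise.

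The following lemma bounds the uncovered cost in terms of the covered cost, and involves no geometry. It is proved in Section~\ref{sec:proofs:key}. Section~\ref{sec:proofs:main} then bounds the covered cost.

\begin{lemma}\label{lem:key}
$\displaystyle \E[U_t]\leq\frac{\E[V_1]}{t-1}+G\,\E[\Vmax]$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:key}}
\label{sec:proofs:key}

The first $s$ centers cover $k-u_s$ clusters, so the number of misses among them is $w_s=s-k+u_s$. Define
\[
a_s=\frac{U_s}{\Delta+u_s},
\]
with $a_s=0$ if $u_s=0$. Since $w_1=0$ and $w_t=\Delta+u_t$, the product $w_sa_s$ starts at $0$ and ends at $U_t$.

To bound its increments, fix $s<t$ and condition on $c_1,\dots,c_s$, writing $\E_s$ for the conditional expectation. Suppose first that $U_s>0$.

\emph{Miss.} This has probability $V_s/\phi_s$. The uncovered clusters stay the same and their costs do not rise, so $a_{s+1}\leq a_s$. As $w_{s+1}=w_s+1$, the product grows by at most $a_s$.

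\emph{Hit.} This has probability $U_s/\phi_s$. Given a hit, an uncovered cluster $\mcA$ is the one chosen with probability $\phi_s(\mcA)/U_s$. By the Cauchy--Schwarz inequality,
\[
\E_s[U_{s+1}\mid\text{hit}]\leq U_s-\sum_{\mcA\text{ uncovered}}\frac{\phi_s(\mcA)^2}{U_s}
\leq U_s-\frac{U_s}{u_s}\leq U_s-a_s=(\Delta+u_s-1)\,a_s .
\]
Since $u_{s+1}=u_s-1$, it follows that $\E_s[a_{s+1}\mid\text{hit}]\leq a_s$. (If $u_s=1$, then $a_{s+1}=0$.) As $w_{s+1}=w_s$, the product does not grow in expectation.

Combining the two cases and exchanging the numerators, as in \eqref{eqn:idea}, we get
\begin{equation}\label{eqn:step}
\E_s[w_{s+1}a_{s+1}-w_sa_s]\;\leq\;\frac{V_s}{\phi_s}\cdot\frac{U_s}{\Delta+u_s}
\;=\;\frac{U_s}{\phi_s}\cdot\frac{V_s}{\Delta+u_s}\;=\;\E_s[q_s],
\end{equation}
where the charge $q_s$ is $V_s/(\Delta+u_s)$ if $c_{s+1}$ is a hit and $0$ otherwise. If $U_s=0$, then $a_s=a_{s+1}=0$, so the expected increment is again at most $\E_s[q_s]$. Taking expectations and summing over $s$ gives
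\[
\E[U_t]\leq\E[q_1+\dots+q_{t-1}].
\]

In any run of the algorithm, successive hits occur at $u_s=k-1,k-2,\dots$, with at most one hit for each positive value. Before the first hit only the cluster of $c_1$ is covered, so that hit has $V_s\leq V_1$. The other hits have $V_s\leq\Vmax$. Therefore
\[
q_1+\dots+q_{t-1}\leq\frac{V_1}{\Delta+k-1}+\sum_{j=1}^{k-2}\frac{\Vmax}{\Delta+j}=\frac{V_1}{t-1}+G\,\Vmax ,
\]
and the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proofs:main}

Let $Z(\mcA)$ be the cost of $\mcA$ just after it is first covered, and let $Z(\mcA)=0$ if it is still uncovered after $t$ draws. Costs never rise, so $\Vmax\leq\sum_\mcA Z(\mcA)$.

With probability $\nA/n$ the center $c_1$ comes from $\mcA$, and $Z(\mcA)=V_1$ then has conditional mean $\sigma(\mcA)$. If instead $\mcA$ is first covered by $c_j$ with $2\leq j\leq t$, then given this event and the earlier centers, $c_j$ is distributed as in Lemma~\ref{lem:single}. In that case $Z(\mcA)$ has conditional mean at most $\rho(\mcA)$. Hence
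\begin{equation}\label{eqn:covered}
\E[V_1]=\sum_\mcA\frac{\nA}{n}\,\sigma(\mcA),\qquad
\E[\Vmax]\leq\sum_\mcA\left(\frac{\nA}{n}\,\sigma(\mcA)+\frac{n-\nA}{n}\,\rho(\mcA)\right).
\end{equation}
Adding these and using $2\nA\sigma(\mcA)\leq(\nA-1)\rho(\mcA)$ from Lemma~\ref{lem:first} gives
\begin{equation}\label{eqn:pair}
\E[V_1+\Vmax]\leq\Bigl(1-\frac1n\Bigr)\rD\phi^\ast .
\end{equation}
Finally, $\phi_t\leq U_t+\Vmax$ and $t\geq2$, so Lemma~\ref{lem:key} yields
\begin{equation}\label{eqn:final}
\E[\phi_t]\leq\frac{\E[V_1]}{t-1}+(1+G)\,\E[\Vmax]\leq(1+G)\,\E[V_1+\Vmax].
\end{equation}
Together with \eqref{eqn:pair}, this proves the theorem. \qed

\subsection{Two Remarks}
\label{sec:proofs:remarks}

The proof of Wei's theorem is now complete, and neither remark is needed for it.

\paragraph{A shortcut for the first term of the minimum.}
If the logarithmic bound is taken as known, as it is in \citet{Wei2016}, then Lemma~\ref{lem:key} can be replaced by counting. For the analysis only, draw one more center $c_{t+1}$. Let $I_s$ be the indicator that $c_{s+1}$ is a miss, so that $\E[I_s\phi_s]=\E[V_s]$. At most $k-1$ of $c_2,\dots,c_{t+1}$ are hits, so at least $\Delta+1$ are misses. Since $\phi_t\leq\phi_s$ for $s\leq t$,
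\[
(\Delta+1)\,\E[\phi_t]\leq\sum_{s=1}^t\E[I_s\phi_s]=\sum_{s=1}^t\E[V_s]\leq(t-1)\,\E[V_1+\Vmax].
\]
By \eqref{eqn:pair}, this gives Theorem~\ref{thm:main} with $(k-2)/(\Delta+1)$ in place of $G$, which implies the first of Wei's two bounds.

\paragraph{The constant in the $1/n$ term.}
Wei's statement leaves this constant unspecified. For the first term of the minimum, his proof gives the explicit bound $\rD b_{k-2}-2C/n$, where
\[
b_j=1+\frac{\varphi j}{\Delta+\varphi},\qquad C=\rD b_{k-2}-\ru b_{k-1}.
\]
This bound also follows from the proof above. Define $\theta$ by $\theta\phi^\ast=\sum_\mcA(\nA/n)\phi^\ast(\mcA)$. Singleton clusters have optimal cost zero, so $2/n\leq\theta\leq1$. Substitute \eqref{eqn:covered} and $\sigma(\mcA)\leq\ru\phi^\ast(\mcA)$ into the first inequality of \eqref{eqn:final}, and bound $1/(t-1)$ and each term of $G$ by $\varphi/(\Delta+\varphi)$. The result is
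\[
\frac{\E[\phi_t]}{\phi^\ast}\leq\theta\,\ru b_{k-1}+(1-\theta)\,\rD b_{k-2}=\rD b_{k-2}-\theta C\leq\rD b_{k-2}-\frac{2C}{n}.
\]
The last step uses $C\geq0$, which holds because $b_{k-1}\leq2b_{k-2}$ and $\rD\geq2\ru$.

\section{Conclusion and Future Work}
\label{sec:concl}

The logarithmic and the constant-factor guarantees for $D^\ell$ sampling are two estimates of the same sum \eqref{eqn:G}. Once the charges are moved from misses to hits, proving both takes essentially no more work than proving the first.

Lemma~\ref{lem:key} uses only that points are drawn in proportion to their costs and that costs never rise, so it applies to other sampling schemes with these properties. It does not give the exact dependence on $k$ and $\Delta$ found by \citet{Kaplan2026}. It would be interesting to know whether that dependence has an equally short proof.

\appendix

\section{Proof of Lemma \ref{lem:first}}
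\label{app:first}

The triangle inequality and convexity give
\begin{equation}\label{eqn:triangle}
D(x,y)^\ell\leq2^{\ell-1}\bigl(D(x,z)^\ell+D(z,y)^\ell\bigr).
\end{equation}
Let $z$ be the optimal center of $\mcA$. Summing \eqref{eqn:triangle} over ordered pairs of distinct points of $\mcA$ yields $\sigma(\mcA)\leq2^\ell(1-1/\nA)\phi^\ast(\mcA)$. When $\ru=2^\ell$, this proves both claims, since $2\cdot2^\ell\leq4^\ell=\rD$.

In the Euclidean case with $\ell=2$, expanding the squares gives
\[
\sum_{x,y\in\mcA}\|x-y\|^2=2\nA\sum_{x\in\mcA}\|x-z\|^2-2\Bigl\|\sum_{x\in\mcA}(x-z)\Bigr\|^2 ,
\]
so $\sigma(\mcA)\leq2\phi^\ast(\mcA)$. The second claim follows from $4\leq8(1-1/\nA)$ if $\nA\geq2$, and from $\sigma(\mcA)=0$ if $\nA=1$. \qed

\section{Proof of Lemma \ref{lem:single}}
\label{app:single}

For $x\in\mcA$ put $S(x)=\sum_{y\in\mcA}D(x,y)^\ell$. Applying \eqref{eqn:triangle} to the path from $x$ through $y$ to the center nearest $y$ gives $\phi(x)\leq2^{\ell-1}(D(x,y)^\ell+\phi(y))$. Averaging over $y\in\mcA$, we get
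\[
\phi(x)\leq\frac{2^{\ell-1}}{\nA}\bigl(S(x)+\phi(\mcA)\bigr).
\]
If $x$ is added, the new cost of $\mcA$ is at most $\min\{S(x),\phi(\mcA)\}$. Since $(a+b)\min\{a,b\}\leq2ab$ for $a,b\geq0$, the expected new cost is at most
\[
\sum_{x\in\mcA}\frac{\phi(x)}{\phi(\mcA)}\min\{S(x),\phi(\mcA)\}
\leq\frac{2^\ell}{\nA}\sum_{x\in\mcA}S(x)=2^\ell\sigma(\mcA)\leq\rho(\mcA),
\]
where the last step is the first inequality of Lemma~\ref{lem:first}. \qed

\end{document}
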